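# What We Cannot Refute, We Can Still Teach: Unbiased Samplers for Random k-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Must an efficient generator of correctly labeled instances distort a hard distribution? Yehuda, Gabel and Schuster showed that such a generator for an NP-hard problem misses some instances unless NP = coNP, and argued that its data is therefore biased and easier. We show that this conclusion has no statistical counterpart for a standard hard distribution. We give a polynomial-time algorithm that outputs a 3-CNF formula with $n$ variables and $O(n^{1.4})$ clauses together with a refutation. The formula is always unsatisfiable, yet its distribution is within any prescribed inverse polynomial of uniform. With $\omega(n^{1.4})$ clauses the distance is negligible. Labeling random formulas with known polynomial-time refuters requires $\Omega(n^{1.5})$ clauses. The result is unconditional and extends to every clause width. Lowering the exponent 1.4 would improve the theorem of Feige, Kim and Ofek on the existence of short refutations.

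## 1 Introduction

There are two common ways to obtain solved instances of a hard problem. One is to draw an instance from the target distribution and run a solver, which is unbiased but slow. The other is to build the instance around its solution, which is fast but usually leaves traces that a model can exploit.

Yehuda et al. (2020) gave this tension a complexity-theoretic form. They define a *sampler* $S$ as a randomized algorithm that outputs instances with labels that are always correct. Unless NP = coNP, a polynomial-time sampler for an NP-hard language cannot produce every instance (their Theorem 1 and Corollary 4). Moreover, its coins certify its labels, so the task $C(S)$ of classifying its outputs is a promise problem in NP ∩ coNP (their Lemma 2).

These results do not say how much of the distribution is lost, or how much easier the task becomes. The authors leave open the relation between the hardness of sampling and the hardness of solving.

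Random $k$-SAT is a natural test. Far above the satisfiability threshold almost every formula is unsatisfiable, but a sampler may output a formula with that label only if it is certain. It can gain certainty by running a refutation algorithm on a uniform formula. Known polynomial-time algorithms need about $n^{k/2}$ clauses (Feige & Ofek, 2007; Allen et al., 2015), and sum-of-squares algorithms cannot do substantially better (Kothari et al., 2017). For $k=3$, short refutations *exist* from $O(n^{1.4})$ clauses on, but the known search for them takes time $2^{O(n^{0.2}\log n)}$ (Feige et al., 2006).

**Our Contributions.** We generate the formula and its refutation together, in polynomial time and almost without bias. Let
$$\alpha_k=\frac{k-1}{2}+\frac{2}{k+2}=\frac k2-\frac{k-2}{2(k+2)},$$
so that $\alpha_3=1.4$ and $\alpha_k<k/2$ for all $k\ge3$. We prove the following without complexity assumptions.

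1. There is an efficient sampler of unsatisfiable $k$-CNF formulas with $r\,n^{\alpha_k}$ clauses whose output is within $n^{-\Omega(\log r)}$ of uniform, once $r$ exceeds a constant. Even $k$ costs an extra factor $\log^2 n$ in the number of clauses (Theorem 5).
2. A nearly uniform hypergraph can be generated together with a partition of a constant fraction of its edges into even covers. In the range we need, their size is optimal up to a constant factor (Theorem 4). This is the main technical result.
3. There is an efficient sampler $S$ for $k$-SAT that is nearly uniform on both classes, and for which solving $C(S)$ requires refuting random formulas at this density (Corollary 6). The construction also gives unbiased negative instances of Conjunctive Query Containment, the case study of Yehuda et al. (Corollary 7).

A sampler cannot work where short certificates do not exist. For random 3-SAT, ours reaches the smallest exponent at which they are known to exist.

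## 2 Case Study: Refuting a Random Formula

In this section we recall the refutations that we will plant, and explain why planting them directly is biased. Throughout, $k\ge 3$ is fixed, constants may depend on $k$, and $n$ is sufficiently large.

### 2.1 Problem Definition

A formula $\varphi=(H,\sigma)$ with $m$ clauses consists of a *scope matrix* $H\in[n]^{m\times k}$ and signs $\sigma\in\{\pm1\}^{m\times k}$. Under an assignment $x\in\{\pm1\}^n$, literal $j$ of clause $c$ has value $z_{cj}=\sigma_{cj}x_{H_{cj}}$, where $+1$ means false. We write $\mathcal U_{n,m}$ for the uniform distribution on formulas. It allows a variable to repeat within a clause; Section 5 removes this convention.

**Definition 2.1 (Negative Sampler).** A negative sampler is a randomized algorithm that, given $n$ and $m$ in unary, always outputs an unsatisfiable formula with these parameters. It is *efficient* if it runs in polynomial time. Its *bias* is the total variation distance between its output and $\mathcal U_{n,m}$.

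### 2.2 A Witness for Unsatisfiability

An *even cover* is a nonempty set $Z$ of rows of $H$ in which every variable occurs an even number of times. It is *inconsistent* if $\prod_{c\in Z}\prod_j\sigma_{cj}\ne(-1)^{|Z|}$. For $J\subseteq[k]$, let
$$B_J(x)=\sum_{c=1}^m\prod_{j\in J}z_{cj}.$$
The next lemma is the argument of Feige et al. (2006), written for width $k$.

**Lemma 1.** *Suppose that $\varphi$ has $t$ disjoint inconsistent even covers, and that $\sum_{0<|J|<k}B_J(x)\ge-u$ for all $x$. Then every assignment falsifies at least $2^{-k}(2t-u)$ clauses.*

*Proof.* The variables cancel in $\prod_{c\in Z}\prod_j z_{cj}$, so each inconsistent cover contains a clause with $\prod_jz_{cj}=+1$. Hence $B_{[k]}(x)\ge2t-m$. The number of falsified clauses is $\sum_c2^{-k}\prod_j(1+z_{cj})=2^{-k}\sum_JB_J(x)$, and $B_\emptyset=m$. ∎

A suitable $u$ can be computed by standard methods.

**Lemma 2.** *Let $\beta=1$ for odd $k$ and $\beta=\log^2n$ for even $k$. A deterministic polynomial-time algorithm computes, for every $\varphi$, a number $u(\varphi)\ge\sum_{0<|J|<k}\max_x|B_J(x)|$. If $n^{\alpha_k}\le m\le n^{k/2}$ and $\varphi\sim\mathcal U_{n,m}$, then*
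$$u(\varphi)=O\Big(\sqrt{\beta\, m\, n^{(k-1)/2}}\Big)$$
*except with probability $e^{-\Omega(\log^2n)}$.*

The proof is in the Appendix. A list of more than $u(\varphi)/2$ disjoint inconsistent covers is therefore a refutation that can be checked in polynomial time.

### 2.3 Data Generation

Consider $k=3$ and $m\approx n^{1.4}$. We need about $n^{1.2}$ disjoint covers, and the shortest covers in a random matrix have about $n^{0.2}$ rows. The refutation thus occupies a constant fraction of the formula.

Suppose we generate each cover by pairing up its positions and giving each pair a random variable. This adds $\Omega(m)$ pairs of rows that share a variable. In a uniform matrix the number of such pairs fluctuates by only $O(m/\sqrt n)$, so counting them detects the planting.

We instead draw all occurrences of variables first, and choose only how they are assembled into rows. We plant one cover at a time, shaped like a random graph with no short cycles. In the second moment of the likelihood ratio, every subgraph with a leaf then contributes exactly zero. The remaining subgraphs contain long cycles, and contribute so little that we can add up the errors of all $n^{1.2}$ steps.

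## 3 Negligible Bias in Efficient Samplers

We first hide one cover, then many, and then add the signs.

### 3.1 One Even Cover Can Be Hidden

**Definition 3.1 (Layer).** A *layer* of size $b$ consists of $k$ disjoint *columns* $X_1,\dots,X_k$, each a set of $b$ *slots*. Every slot has a label in $[n]$. A *row* is an element of $X_1\times\dots\times X_k$. A *matching* is a set of $b$ rows that uses every slot once.

Reading the labels turns a matching into $b$ rows of a scope matrix.

**Definition 3.2 (Base Graph and Lift).** A *base graph* $G$ is a simple $k$-regular graph whose edges are partitioned into perfect matchings with colors $1,\dots,k$. A *random $s$-lift* $\Gamma$ has vertex set $V(G)\times[s]$. It replaces each edge of $G$ by an independent uniform perfect matching, of the same color, between the $s$ copies of one endpoint and the $s$ copies of the other.

Let $G$ have $a$ vertices and girth at least $g$, and put $\ell=as$. A cycle of $\Gamma$ projects to a closed non-backtracking walk in $G$, so $\Gamma$ also has girth at least $g$.

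Take one layer for each of the $\ell$ vertices $i$ of the lift, with size $b_i$ and columns $X_{ij}$. Let $p_{ij}$ be the distribution of the label of a uniform slot of $X_{ij}$. The **planting step** is the following.

1. Draw a random $s$-lift $\Gamma$.
2. Independently for each edge $\{i,i'\}$ of $\Gamma$, with color $j$, draw two labels from a fixed maximal coupling of $p_{ij}$ and $p_{i'j}$. Then draw independent uniform slots $\xi_{ij}\in X_{ij}$ and $\xi_{i'j}\in X_{i'j}$ carrying these labels.
3. Give layer $i$ the row $\xi_i=(\xi_{i1},\dots,\xi_{ik})$.

The step *succeeds* if the two labels agree on every edge. The $\ell$ rows then form an even cover, since each color is a perfect matching of $\Gamma$. We keep the rows even when the step fails. As a result, the $k$ slots of any one layer are exactly uniform and independent.

**Lemma 3.** *Suppose that $s\le\sqrt n$ and that every $b_i\ge b_*+1$, where*
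$$b_*=4e\,2^k a\,(2en/s)^{k/2}.$$
*Perform the planting step and extend each $\xi_i$ to a matching of its layer, uniformly and independently. For any labels, the result is within total variation distance $(g/s)^{g/4}$ of $\ell$ independent uniform matchings.*

*Proof.* Let $Q$ be the density of $\xi=(\xi_{ij})$ with respect to the uniform measure on $\prod_{i,j}X_{ij}$. All inner products refer to this measure. The density of the resulting matchings $M=(M_i)$, with respect to independent uniform matchings, is
$$\Lambda(M)=\mathbb E\,[\,Q(\xi)\mid M\,],$$
where now each $\xi_i$ is an independent uniform row of $M_i$. We bound $\chi^2=\mathbb E\Lambda^2-1$ for uniform $M$.

*Step 1: the second moment as a quadratic form.* Draw two independent uniform rows from the same uniform matching of layer $i$. With probability $1/b_i$ they are equal. Otherwise, the second is obtained from the first by replacing each slot, independently, with a uniform different slot of its column. Let $K_i$ be this Markov operator and $K=\bigotimes_iK_i$. Then $\mathbb E\Lambda^2=\langle Q,KQ\rangle$.

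Replacing a slot by a different one multiplies a mean-zero function of that slot by $-1/(b_i-1)$. Consider a function that has mean zero in each of $d$ coordinates of layer $i$ and does not depend on the other coordinates of that layer. It is an eigenfunction of $K_i$ with eigenvalue
$$\lambda_{i,d}=\frac1{b_i}+\Big(1-\frac1{b_i}\Big)\Big(\frac{-1}{b_i-1}\Big)^d .$$
In particular,
$$\lambda_{i,0}=1,\qquad\lambda_{i,1}=0,\qquad|\lambda_{i,d}|\le\frac1{b_i-1}\le\frac1{b_*}\quad(d\ge2).\tag{1}$$

*Step 2: decomposing $Q$.* For a possible edge $f=\{i,i'\}$ of color $j$, write the density of its two slots as $1+w_f(\xi_{ij},\xi_{i'j})$. Both slots are uniform, so $w_f$ has mean zero in each argument. Expanding the product gives
$$Q=\mathbb E_\Gamma\prod_{f\in\Gamma}(1+w_f)=\sum_F\Pr[F\subseteq\Gamma]\,w_F,\qquad w_F=\prod_{f\in F}w_f .$$
Here $F$ ranges over edge sets contained in some lift, so no coordinate $(i,j)$ is used twice.

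For a set $I$ of coordinates, let $Q_I$ be the sum of the terms in which $F$ uses exactly the coordinates $I$. Then $Q_I$ has mean zero in each coordinate of $I$ and depends on no others. The $Q_I$ are therefore orthogonal eigenfunctions of $K$, and $Q_\emptyset=1$. If $d_i(I)$ is the number of coordinates of $I$ in layer $i$, then
$$\chi^2=\sum_{I\ne\emptyset}\|Q_I\|^2\prod_i\lambda_{i,d_i(I)}.\tag{2}$$

Let $\nu$ be the number of layers that $I$ meets. By (1), the term of $I$ vanishes if some $d_i(I)=1$. In a nonzero term, $I$ therefore comes from a subgraph of a lift with minimum degree at least two. That subgraph contains a cycle, so $\nu\ge g$.

*Step 3: the norm of $Q_I$.* The function $Q_I$ is a product of functions of disjoint coordinates, one for each edge of $G$. It is zero unless, for each edge of $G$, the set $I$ has equally many coordinates of that edge's color over its two endpoints. Fix an edge for which this number is $h\ge 1$. Its factor is
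$$\frac1{(s)_h}\sum_\pi w_\pi,$$
where $(s)_h=s(s-1)\cdots(s-h+1)$ and $\pi$ ranges over the $h!$ bijections between the two sides.

View $w_f$ as the kernel of an operator. It is a conditional expectation operator composed with the projection onto mean-zero functions, so its norm is at most 1. It depends only on labels, so its rank is at most $n$.

The union of two bijections $\pi,\pi'$ consists of $\operatorname{cyc}(\pi^{-1}\pi')$ alternating cycles, counting a doubled edge as a cycle. The inner product $\langle w_\pi,w_{\pi'}\rangle$ factors over these cycles. Each cycle contributes the trace of a product of the operators and their adjoints, which has absolute value at most $n$.

Now $\sum_{\pi\in S_h}n^{\operatorname{cyc}(\pi)}=n(n+1)\cdots(n+h-1)\le(2n)^h$. Using $(s)_h\ge(s/e)^h$ and $\binom sh\ge(s/h)^h$, the squared norm of the factor is at most
$$\frac{h!\,(2n)^h}{(s)_h^2}=\frac{(2n)^h}{(s)_h\binom sh}\le\Big(\frac{2en}{s}\cdot\frac hs\Big)^h .$$

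Put $\theta=\min\{1,\nu/s\}$, so that $h/s\le\theta$. The values of $h$ sum to $|I|/2\le k\nu/2$ over the edges of $G$. Also $2en\theta/s\ge1$, because $s^2\le n$. Hence
$$\|Q_I\|^2\le(2en\theta/s)^{k\nu/2}.\tag{3}$$

*Step 4: summing.* At most $\binom\ell\nu2^{k\nu}\le(e2^ka/\theta)^\nu$ sets $I$ meet exactly $\nu$ layers. By (1) and (3), their total contribution to (2) is at most
$$\left(\frac{e2^ka\,(2en/s)^{k/2}\,\theta^{k/2-1}}{b_*}\right)^{\nu}\le\theta^{\nu/2}4^{-\nu}.$$
For $\nu\ge g$ we have $\theta^{\nu/2}\le(\nu/s)^{g/2}\le(g/s)^{g/2}e^{\nu/2}$. Since $\sqrt e/4<1/2$, summing over $\nu\ge g$ gives $\chi^2\le(g/s)^{g/2}$. The total variation distance is at most $\sqrt{\chi^2}$. ∎

### 3.2 Many Even Covers Can Be Hidden

Lemma 3 holds for all labels, so we can apply it repeatedly to the unused slots. For a step to succeed with constant probability, we want the distributions $p_{ij}$ to be within $O(1/\ell)$ of each other. For $k=3$, random labels are too uneven for this. We even them out by revealing additional rows, in a way that adds no bias.

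**Theorem 4.** *There is a constant $C_1$ with the following property. Let $G$ be a base graph with $a$ vertices and girth at least $g$, let $s\le\sqrt n$ and $\ell=as$, and suppose that*
$$m\ge C_1a^2\max\{ns^2,\ n^{k/2}/s^{k/2-1}\}.\tag{4}$$
*Given $G$, in time polynomial in $m$ one can generate $H\in[n]^{m\times k}$ and a list of disjoint even covers of $H$, each of size $\ell$, such that:*

1. *$H$ is within total variation distance $m(g/s)^{g/4}$ of uniform;*
2. *the list has at least $m/(40\ell)$ members, except with probability $O(m^2e^{-s})$.*

*Proof.* Put $b=\lfloor m/\ell\rfloor$, $T=\lfloor b/4\rfloor$ and $D=36k$. For large $C_1$ we have $T\ge b/5$, and (4) gives
$$b\ge\frac m{2\ell}\ge\frac{C_1}2\max\{n\ell,\ a(n/s)^{k/2}\}.\tag{5}$$

*The algorithm.* Create $\ell$ layers of size $b$ with independent uniform labels. The algorithm fixes rows one after another, and a slot is *free* until it belongs to a fixed row. The free slots of layer $i$ form a smaller layer, of size $b_i$. Define the *excess*
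$$\zeta_{ij}(v)=\#\{\text{free slots of }X_{ij}\text{ labeled }v\}-b_i/n .$$
Run $T$ rounds, each with two parts.

- **Trim.** While some $\zeta_{ij}(v)>D$, take the first such $(i,j,v)$ and the first free slot of $X_{ij}$ labeled $v$. Add an independent uniform free slot from each other column of layer $i$, and fix this row. As soon as any layer has been trimmed $T$ times in total, *abandon* the rounds.
- **Plant.** Perform the planting step on the free slots and fix its $\ell$ rows. If the step succeeds, add the cover to the list.

To finish, complete each layer by a uniform matching of its free slots. Order the rows of each layer by their first slots, read the labels, and append $m-\ell b$ independent uniform rows. The result is $H$.

At most $2T$ rows of a layer are fixed during the rounds, so $b_i\ge b/2$ throughout. The running time is polynomial and the listed covers are disjoint.

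*Bias.* Let $H_t$ be the output if we finish after $t$ rounds, or on abandonment if that comes first. In $H_0$ the matchings are independent of the labels, so $H_0$ is uniform.

A trimming step draws the row through a specified slot from exactly the distribution it has in a uniform completion. Trimming and then finishing therefore gives the same distribution as finishing at once. By (5), Lemma 3 applies to every planting step, conditionally on the past. Thus $H_t$ and $H_{t+1}$ are within $(g/s)^{g/4}$. Since $H=H_T$ and $T\le m$, the first claim follows.

*The rounds are rarely abandoned.* Fix a layer $i$, and let
$$\Phi=\sum_{j,v}\zeta_{ij}(v)^2,\qquad\eta=\frac n{2b}.$$
Removing a slot labeled $v$ from column $j$ changes that column's part of $\Phi$ by $1-1/n-2\zeta_{ij}(v)$.

Suppose that the slot is uniform. Write $y_v=n\zeta_{ij}(v)/b_i$ and $\kappa=b_i/b\le1$. The numbers $y_v\ge-1$ have average zero, and the label is $v$ with probability $(1+y_v)/n$. By $e^y\ge1+y$ and Jensen's inequality,
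$$\mathbb E\,e^{-2\eta\zeta_{ij}(v)}=\frac1n\sum_v(1+y_v)e^{-\kappa y_v}\le\frac1n\sum_v(1+y_v)^{1-\kappa}\le1 .$$

A planting step removes $k$ independent uniform slots from the layer, so $\mathbb E e^{\eta\Delta\Phi}\le e^{\eta k}$ given the past. A trimming step removes $k-1$ independent uniform slots and one slot whose label has excess above $D$, so $\mathbb E e^{\eta\Delta\Phi}\le e^{\eta(k-2D)}$. Let $N$ count all rows fixed in the layer, and $N'$ those fixed by trimming. Then
$$\exp\big(\eta(\Phi-kN+2DN')\big)$$
is a nonnegative supermartingale.

A balls-in-bins estimate, given in the Appendix, shows that initially $\Phi\le12kb$ in every layer, except with probability $O(m^2e^{-s})$. In that case the supermartingale starts at a value at most $e^{12kb\eta}$. If $N'$ reaches $T$, its value is at least $e^{\eta(2D-2k)T}\ge e^{14kb\eta}$. By the maximal inequality, this has probability at most $e^{-2kb\eta}=e^{-kn}$. A union bound over the layers bounds the probability of abandonment by $O(m^2e^{-s})$.

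*Many steps succeed.* After trimming, $p_{ij}(v)\le1/n+D/b_i$ for every $v$. So each $p_{ij}$ is within $2nD/b$ of uniform, and each maximal coupling disagrees with probability at most $4nD/b$. The lift has $k\ell/2$ edges. By (5), the step therefore fails with conditional probability at most $2kDn\ell/b\le1/2$.

Count rounds that are not executed as successes. By Azuma's inequality, there are at least $T/4\ge m/(40\ell)$ successes except with probability $e^{-T/8}\le e^{-s}$. Together with the bound on abandonment, this proves the second claim. ∎

For constant $a$, the second term of (4) is necessary up to a constant factor. An even cover with $\nu$ rows pairs up its $k\nu$ entries, so a uniform matrix has at most $(em/\nu)^\nu(k\nu/n)^{k\nu/2}$ of them in expectation. If $m$ is a small constant times $n^{k/2}/\ell^{k/2-1}$, these bounds sum to at most $1/3$ over $\nu\le\ell$. Most matrices then have no cover of size at most $\ell$.

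### 3.3 Unbiased Efficient Samplers Exist

**Theorem 5.** *For every $k\ge3$ there are constants $C,c>0$ and an efficient negative sampler for $k$-SAT with the following property. If*
$$m=r\beta\, n^{\alpha_k}\le n^{k/2}\qquad\text{with } r\ge C,$$
*where $\beta$ is as in Lemma 2, then its bias is at most $n^{-c\log r}$. The sampler also outputs a refutation that can be checked in polynomial time.*

*Proof.* There is a constant $A\ge 2$ such that, for every $g\ge3$, a base graph with girth at least $g$ and at most $A^g$ vertices can be built in time polynomial in $A^g$ (see the Appendix). Choose
$$g=\lfloor\tfrac14\log_Ar\rfloor,\qquad s=\lfloor n^{1/(k+2)}\rfloor .$$
Then $a\le r^{1/4}$. Both terms of the maximum in (4) are $O(n^{\alpha_k})$, so (4) holds when $C$ is large. Since $r\le\sqrt n$, we have $g=O(\log n)$ and hence $g\le\sqrt s$. For large $C$, the distance in Theorem 4 is therefore at most
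$$\varepsilon=m\,s^{-g/8}=n^{-\Omega(\log r)} .$$

The sampler generates $H$ and the covers by Theorem 4, and forms $\varphi=(H,\sigma)$ with independent uniform signs. It counts the number $t$ of listed covers that are inconsistent. If $2t>u(\varphi)$, it outputs $\varphi$ with these covers. Otherwise it outputs a fixed formula containing the clauses $x_1\vee\dots\vee x_1$ and $\neg x_1\vee\dots\vee\neg x_1$, which serve as its refutation. By Lemma 1, the output is always unsatisfiable.

The formula $\varphi$ is within $\varepsilon$ of $\mathcal U_{n,m}$, so it remains to bound the probability that the test fails. The covers are disjoint, so each is inconsistent independently with probability $1/2$. By Theorem 4 and Hoeffding's inequality,
$$t\ge\frac m{100\ell}\ge\frac m{100\,r^{1/4}s}$$
except with probability $e^{-n^{\Omega(1)}}$.

On the other hand, $m\ge r\beta s^2n^{(k-1)/2}$. Lemma 2 then gives
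$$u(\varphi)=O\Big(\frac m{r^{1/2}s}\Big)$$
except with probability $\varepsilon+e^{-\Omega(\log^2n)}$. For large $C$, the two bounds imply $t>u(\varphi)$. The bias is thus at most $2\varepsilon+e^{-\Omega(\log^2n)}=n^{-\Omega(\log r)}$.

Finally, each random choice can be made with polynomially many fair coins, within distance $2^{-n}$ and without leaving its support. This adds exponentially small bias and does not affect correctness. ∎

A large constant $r$ gives any prescribed inverse polynomial bias. Any $r\to\infty$ gives negligible bias, and $r=n^{\Omega(1)}$ gives bias $n^{-\Omega(\log n)}$. Values of $m$ above $n^{k/2}$ are reached by appending independent uniform clauses.

### 3.4 The Sampled Task Is as Hard as Refutation

Fix an efficiently computable $m=m(n)$ as in Theorem 5. Restricted to this number of clauses, $k$-SAT is still NP-complete, since we may add unused variables and repeat clauses. The results of Yehuda et al. therefore apply to it.

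A *refutation algorithm* accepts every satisfiable formula. Its success probability is the probability that it rejects a formula drawn from $\mathcal U_{n,m}$.

**Corollary 6.** *There is an efficient sampler $S$ for this problem, with balanced and always correct labels, such that the following hold for some $\delta=n^{-\Omega(\log r)}$.*

1. *Conditioned on either label, its output is within $\delta$ of the uniform distribution on formulas with that label.*
2. *Every algorithm that solves $C(S)$ is a refutation algorithm with success probability at least $1-\delta$.*

*Proof.* Choose the label by a fair coin. For a negative instance use Theorem 5. A uniform formula is satisfiable with probability at most $2^n(1-2^{-k})^m$, which gives the first claim for this class.

For a positive instance use ordinary planting: draw $x$ uniformly, and then $m$ independent uniform clauses satisfied by $x$. An assignment at distance $d$ from $x$ falsifies each such clause with probability at least $2^{-k}d/n$. A second solution therefore exists with probability at most $\sum_{d\ge1}(ne^{-2^{-k}m/n})^d=e^{-\Omega(m/n)}$.

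Planting gives each formula a probability proportional to its number of solutions. So a uniquely satisfiable formula is no more likely under planting than under the uniform distribution on satisfiable formulas. The two distributions are thus within $e^{-\Omega(m/n)}$.

For the second claim, $S$ can output every satisfiable formula, and its negative outputs form a set of $\mathcal U_{n,m}$-measure at least $1-\delta$. An algorithm for $C(S)$ must accept the former and reject the latter. ∎

Thus the incompleteness theorem of Yehuda et al. cannot be strengthened to say that a sampler misses a noticeable fraction of either class. Their bound on $C(S)$ cannot be strengthened to P, even for this sampler, unless random 3-SAT with $O(n^{1.4})$ clauses can be refuted in polynomial time.

The construction also applies to the distribution $G(X,m)$ from which they draw conjunctive queries. It has $m$ independent atoms, each with a uniform relation from $\{R_1,R_2\}$ and three independent uniform variables from $X$. We treat queries as Boolean. Let $p_*$ be the query on variables $y_0,y_1$ that contains every atom except $R_1(y_0,y_0,y_0)$ and $R_2(y_1,y_1,y_1)$.

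By Chandra & Merlin (1977), $p_*\subseteq q$ holds exactly when $q$ maps homomorphically to $p_*$. Equivalently, $q$ is satisfiable when its $R_1$-atoms are read as positive clauses and its $R_2$-atoms as negative clauses. This is the NP-complete problem Monotone 3-SAT.

**Corollary 7.** *Let $|X|=n$ and $m=rn^{1.4}\le n^{1.5}$, with $r$ at least a large constant. In polynomial time one can generate a query $q$ that always satisfies $p_*\not\subseteq q$ and is within $n^{-\Omega(\log r)}$ of $G(X,m)$.*

*Proof.* Repeat the proof of Theorem 5 with one uniform sign $\sigma_c$ shared by the three literals of clause $c$. Since $\sigma_c^3=\sigma_c$, the covers are still inconsistent independently with probability $1/2$. The bound for $|J|=1$ is unchanged.

For $|J|=2$ the signs cancel. The matrix $M_J$ from the proof of Lemma 2 now has mean $(m/n^2)\mathbf 1\mathbf 1^\top$ for uniform $H$. This mean is positive semidefinite, so $B_J(x)\ge-\|M_J-(m/n^2)\mathbf 1\mathbf 1^\top\|_{\infty\to1}$. The same Hoeffding bound, now over the independent rows of a uniform $H$, shows that this norm is $O(\sqrt{mn})$, and it is certified in the same way. Lemma 1 needs only this lower bound. ∎

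## 4 Related Work

Sanchis (1990) studied the generation of solved instances and its connection to NP = coNP. Yehuda et al. (2020) applied this connection to training data, and we use their notion of a sampler. Practical generators of hard unsatisfiable formulas, such as that of Cotnareanu et al. (2024), are evaluated empirically.

The refutations we plant are due to Feige et al. (2006), building on Feige (2002). Witmer (2017) extended them to larger widths, and Guruswami et al. (2022) to smoothed instances. We claim no novelty for their existence or for the exponent $\alpha_k$, which comes from balancing the two parts of the witness. Tzameret (2014) relates polynomial-time refutation at $n^{1.4}$ clauses to feasible interpolation. We know of no earlier efficient negative sampler with bias $o(1)$ at $n^{k/2-\Omega(1)}$ clauses.

The closest construction is that of Applebaum et al. (2010). They plant one short linear dependency, as a secret key, in a random 3-sparse matrix with about $n^{1.4}$ rows. A refutation needs about $n^{1.2}$ disjoint dependencies, and Theorem 4 hides all of them together. It is analogous to Ajtai's (1999) generation of a nearly uniform lattice with a full short basis. Quiet planting for constraint satisfaction has mostly concerned hiding satisfying assignments (Krzakala & Zdeborová, 2009; Feldman et al., 2018; Ahmadi et al., 2026). The positive half of Corollary 6 is standard (Ben-Sasson et al., 2002).

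Our proofs use the configuration model (Bollobás, 1980), random lifts (Amit & Linial, 2002), and the orthogonal decomposition of Efron & Stein (1981).

## 5 Discussion

An efficient sampler can be incomplete and still be statistically indistinguishable from the target distribution, at densities where no efficient method of certifying labels is known. We close with the scope of this result.

**Why not label every random formula as unsatisfiable?** If an exponentially small label error is acceptable, that works. The barrier of Yehuda et al. concerns labels that are always correct, and Theorem 5 meets this requirement. It also supplies the proof of each label. A model that learns to produce refutations can thus be given solved examples whose formulas are essentially uniform.

**Is the labeled data hard on average?** Corollary 6 makes no such claim. At these densities, a uniform satisfiable formula is usually recognizable from the imbalance of its literals. The hardness belongs to $C(S)$, which allows no errors, and it is conditional on the hardness of refutation.

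**Can clauses be required to have distinct variables?** Yes. Replace each clause that repeats a variable by a fresh uniform clause that does not. Except with probability $n^{-\Omega(\log r)}$, this changes $O(m/n)$ clauses, while Lemma 1 certifies that every assignment falsifies $\Omega(m/\ell)$ clauses, where $\ell=o(n)$. The sampler compares the two numbers. If the comparison fails, it outputs a formula containing all $2^k$ clauses on $k$ fixed variables.

**Can the exponent be lowered?** The coins of an efficient negative sampler with bias $\delta$ are short certificates of unsatisfiability for a $1-\delta$ fraction of all formulas. A sampler for 3-SAT with bias $o(1)$ at $n^{1.4-\Omega(1)}$ clauses would therefore improve the exponent of Feige et al. (2006). To our knowledge this is open. We also leave open whether the bias can be made exponentially small at $n^{k/2-\Omega(1)}$ clauses.

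## References

Ahmadi, A., Banihashem, K., Gholami, I., Hajiaghayi, M. T., and Olkowski, J. Quiet planting for k-SAT, multiple solutions of arbitrary geometry. arXiv:2606.15979, 2026.

Ajtai, M. Generating hard instances of the short basis problem. *ICALP*, 1999.

Allen, S. R., O'Donnell, R., and Witmer, D. How to refute a random CSP. *FOCS*, 2015.

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4), 2006.

Amit, A. and Linial, N. Random graph coverings I: General theory and graph connectivity. *Combinatorica*, 22(1), 2002.

Applebaum, B., Barak, B., and Wigderson, A. Public-key cryptography from different assumptions. *STOC*, 2010.

Ben-Sasson, E., Bilu, Y., and Gutfreund, D. Finding a randomly planted assignment in a random 3CNF. Manuscript, 2002.

Bollobás, B. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1(4), 1980.

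Chandra, A. K. and Merlin, P. M. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.

Cotnareanu, J., et al. HardCore generation: Generating hard UNSAT problems for data augmentation. arXiv:2409.18778, 2024.

Efron, B. and Stein, C. The jackknife estimate of variance. *Ann. Statist.*, 9(3), 1981.

Feige, U. Relations between average case complexity and approximation complexity. *STOC*, 2002.

Feige, U., Kim, J. H., and Ofek, E. Witnesses for non-satisfiability of dense random 3CNF formulas. *FOCS*, 2006.

Feige, U. and Ofek, E. Easily refutable subformulas of large random 3CNF formulas. *Theory of Computing*, 3, 2007.

Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 47(4), 2018.

Guruswami, V., Kothari, P. K., and Manohar, P. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. *STOC*, 2022.

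Kothari, P. K., Mori, R., O'Donnell, R., and Witmer, D. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

Krzakala, F. and Zdeborová, L. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 102, 2009.

Margulis, G. A. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 2(1), 1982.

Sanchis, L. A. On the complexity of test case generation for NP-hard problems. *Inform. Process. Lett.*, 36(3), 1990.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

Tzameret, I. Sparser random 3-SAT refutation algorithms and the interpolation problem. *ICALP*, 2014.

Witmer, D. *Refutation of Random Constraint Satisfaction Problems Using the Sum of Squares Proof System*. PhD thesis, Carnegie Mellon University, 2017.

Yehuda, G., Gabel, M., and Schuster, A. It's not what machines can learn, it's what we cannot teach. *ICML*, 2020. arXiv:2002.09398.

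## Appendix

### Proof of Lemma 2

Let $p=\lfloor(k-1)/2\rfloor$ and $N=n^p$. We certify a bound for each $J$ separately, and let $u$ be the sum of these bounds. Write $\sigma_c=\prod_{j\in J}\sigma_{cj}$. For a tuple $L$ of variables, let $x^L$ be the product of their values.

**The case $1\le|J|\le2p$.** Split $J$ into two parts of size at most $p$. They split the variables of clause $c$ into tuples $L_c$ and $R_c$, one of which may be empty. The matrix $M_J=\sum_c\sigma_c\mathbf e_{L_c}\mathbf e_{R_c}^\top$ has at most $N$ rows and $N$ columns, and
$$|B_J(x)|\le\|M_J\|_{\infty\to1}:=\max_{y,y'}\,y^\top M_J\,y',$$
where $y,y'$ range over sign vectors.

By Grothendieck's inequality, the semidefinite relaxation of this maximum is within a factor less than 2 of it (Alon & Naor, 2006). So we can compute, in deterministic polynomial time, an upper bound that is at most $2\|M_J\|_{\infty\to1}+1$.

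For fixed $H,y,y'$, the value $y^\top M_Jy'$ is a sum of $m$ independent uniform signs. By Hoeffding's inequality and a union bound, $\|M_J\|_{\infty\to1}\le3\sqrt{mN}$ except with probability $2^{2N}e^{-9N/2}\le e^{-3N}$. This completes the proof for odd $k$.

**The case of even $k$ and $|J|=2p+1$.** We use the usual Cauchy–Schwarz reduction for odd degree (see Allen et al., 2015). Split the variables of clause $c$ in positions $J$ as $(v_c,L_c,R_c)\in[n]\times[n]^p\times[n]^p$. Let $W=\sum_vW_v$, where
$$W_v=\sum_{\substack{c\ne c'\\v_c=v_{c'}=v}}\sigma_c\sigma_{c'}E_{cc'},\qquad E_{cc'}=\mathbf e_{(L_c,L_{c'})}\mathbf e_{(R_c,R_{c'})}^\top .$$
Then
$$B_J(x)^2\le n\sum_v\Big(\sum_{c:\,v_c=v}\sigma_cx^{L_c}x^{R_c}\Big)^2\le n\big(m+N^2\|W\|\big),\tag{6}$$
and the right side can be approximated from above in polynomial time.

Let $\tau=\lceil\log^2n\rceil$. We have $m\le nN$ and $m/(N\sqrt n)\ge n^{2/(k+2)}$. Except with probability $e^{-\Omega(\tau)}$, the following statements hold, as do their analogues for $R_c$.

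(i) Each value of $(v_c,L_c)$ occurs at most $\tau$ times. A fixed value occurs at least $\tau$ times with probability at most $1/\tau!$, since its expected count is at most 1.

(ii) Each value of $L_c$ occurs at most $2m/N$ times, by the Chernoff bound.

(iii) For all $L,L'$, at most $\Delta=64\tau m^2/(nN^2)$ ordered pairs $c\ne c'$ satisfy $v_c=v_{c'}$, $L_c=L$ and $L_{c'}=L'$.

For (iii), condition on values $L_c$ satisfying (ii). At most $w=4m/N$ clauses have $L_c\in\{L,L'\}$. Reveal their variables $v_c$ in turn. Each repeats an earlier one with probability at most $w/n$, so there are at most $2w^2/n$ repeats except with probability $e^{-w^2/(3n)}$. Every counted pair contains a repeat, and by (i) each clause belongs to at most $2\tau$ counted pairs. This gives (iii).

Fix $H$ with these properties. The matrices $W_v$ are independent and have mean zero. By (i), their absolute row and column sums are at most $\tau^2$, so $\|W_v\|\le\tau^2$. The products $\sigma_c\sigma_{c'}$ for distinct unordered pairs are orthonormal. Hence
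$$\sum_v\mathbb E\,W_vW_v^\top\preceq2\sum_{\substack{c\ne c'\\v_c=v_{c'}}}E_{cc'}E_{cc'}^\top\preceq2\Delta\,\mathrm{Id},$$
and the same holds for $W_v^\top W_v$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\Pr\big[\|W\|\ge\gamma\big]\le2N^2\exp\Big(-\frac{\gamma^2/2}{2\Delta+\tau^2\gamma/3}\Big).$$
So $\|W\|=O(\sqrt{\Delta\tau}+\tau^3)=O\big(\tau m/(N\sqrt n)\big)$ except with probability $e^{-\Omega(\tau)}$. Since $N\sqrt n=n^{(k-1)/2}$, the right side of (6) is $O(\tau m\,n^{(k-1)/2})$. ∎

### Additional Details on the Sampler

**The Initial Potential.** Consider one column of one layer, and let $\mu=b/n$. By (5), $\mu\ge3s$. First replace the $n$ label counts by independent Poisson variables of mean $\mu$, with deviations $\zeta_v$ from the mean. Put $Y_v=\min\{\zeta_v^2/\mu,\ \mu\}$.

The Chernoff bound gives $\Pr[Y_v\ge y]\le2e^{-y/3}$ for all $y\ge0$, so $\mathbb Ee^{Y_v/6}\le3$. Therefore $\sum_vY_v\le12n$ except with probability $3^ne^{-2n}\le e^{-n/2}$. Also, all $|\zeta_v|\le\mu$ except with probability $2ne^{-\mu/3}$. When both events hold, $\sum_v\zeta_v^2\le12n\mu=12b$.

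The true counts are the Poisson counts conditioned on having sum $b$, an event of probability at least $1/(e\sqrt b)$. A union bound over the $k\ell$ columns gives total failure probability $O(\ell\sqrt b\,n\,e^{-s})=O(m^2e^{-s})$.

**Base Graphs.** We follow Margulis (1982). Fix matrices $M_1,\dots,M_k$ that freely generate a free subgroup of $\mathrm{SL}_2(\mathbb Z)$. Let $\rho$ bound the operator norms of these matrices and their inverses, and put $P=\lceil\rho^g\rceil+2$. Take two copies of $\mathrm{SL}_2(\mathbb Z/P\mathbb Z)$. Join $Y$ in the first copy to $YM_j$ in the second by an edge of color $j$. Each color is a perfect matching.

A cycle of length at most $g$, including a pair of parallel edges, would give a nonempty reduced word of length at most $g$ that equals the identity modulo $P$. Over the integers this word is not the identity, and it differs from the identity by less than $P$ in every entry. This is a contradiction. The graph is therefore simple and has girth greater than $g$. It has at most $2P^4\le A^g$ vertices for a constant $A$, and can be built by enumeration.
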